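\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stable and Strategy-Proof Controlled School Choice\\ with Intransitive Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study school choice when priorities depend on the types of the students already admitted: a student's standing weakly falls as her type becomes more numerous, and comparisons within a type are fixed. Under a further consistency condition, Kitahara and Okumura (2025) obtain a stable and group strategy-proof mechanism when priorities are weak orders. We extend their theorem to partial orders satisfying two conditions, both implied by their assumptions. For rules specified at every type distribution, regardless of capacity, the conditions cover all interval orders and all partial orders without ties inside a type. For such rules, interval orders form the largest class closed under restriction and ordinal sums that contains the weak orders and guarantees a stable and strategy-proof mechanism. With general partial orders, deciding whether such a mechanism exists is NP-hard, even with three types.

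\textbf{Keywords}: Controlled school choice; Partial priorities; Interval order; Stable mechanism; Strategy-proofness

\textbf{JEL Classification Numbers}: C78; D47
\newpage

\section{Introduction}

Under reserves and quotas, an applicant's standing at a school depends on who else is admitted. A disadvantaged student may outrank another applicant while reserved seats remain, and lose this advantage once they are filled. Kitahara and Okumura (2025) describe such policies by a family of priority orders, one for each set of admitted students. Their main theorem provides a stable and group strategy-proof mechanism when these orders respond consistently to the type distribution and are weak orders, so that ties are transitive.

However, a school may have good reasons to use intransitive ties. For example, suppose that it disregards score differences of less than five points. A student with 73 points is then tied with students with 70 and 76 points, although those two are not tied. The same happens if an assessment yields a range of plausible scores and priority is granted only when two ranges do not overlap. Such rules generate interval orders. Kitahara and Okumura (2025, Section 6) list the restriction to weak orders as a limitation. They report that their mechanism can be unstable without it, and that the stable alternative they had found is manipulable.

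With a fixed partial order there is no difficulty, because we can extend it to a linear order and run the student-proposing deferred acceptance (SPDA) algorithm. Here, a whole family of orders has to be extended consistently. Otherwise, a student rejected at one type distribution can acquire justified envy at a later one.

This study gives three results. Each concerns rules under which a student's standing weakly falls with the number of admitted students of her type, and comparisons within a type are fixed.

First, Theorem 1 provides a stable and group strategy-proof mechanism for partial orders satisfying two conditions, called \textbf{TT} and \textbf{CT}. Both follow from the assumptions of Kitahara and Okumura (2025), so their existence result is a special case. They also hold for two new classes of \textit{capacity-free} rules, which are rules specified at every type distribution rather than only at those that fit in the school. One class consists of all rules with interval orders. The other consists of all rules that rank each type linearly, however incomplete the comparisons across types may be. No numerical representation of the family of orders is assumed, and none need exist.

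Second, Theorem 2 shows that interval orders are the exact limit for capacity-free rules, among classes of orders that contain the weak orders and are closed under restriction and ordinal sums. Any such class with a non-interval order admits a market in which no mechanism at all is stable and strategy-proof.

Third, Theorem 3 shows that, for general partial orders and three types, it is NP-hard to decide whether a stable and strategy-proof mechanism exists. Thus, unless $\mathrm{P}=\mathrm{NP}$, no necessary and sufficient condition on individual markets can be tested in polynomial time.

\section{Literature Review}

Controlled school choice goes back to Abdulkadiro\u{g}lu and S\"{o}nmez (2003). Reserves and soft bounds are analyzed by Hafalir et al. (2013), Ehlers et al. (2014), and Echenique and Yenmez (2015). Erdil and Kumano (2019) combine diversity objectives with ties.

The closest study is Kitahara and Okumura (2025). We take from it the stability notion, the properties \textbf{PD} and \textbf{WO}, and the adjusted scoring rule. We also follow its plan of building a substitutable and size monotonic choice function and applying Hatfield and Kojima (2009). The tie-breaking procedure is different, since theirs does not preserve substitutability under intransitive ties (Example 2). The stable but manipulable mechanism mentioned above is attributed there to Kitahara and Okumura (2023).

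Several recent studies handle ties under general objectives. Bando et al. (2025) introduce path-independent choice correspondences, for which every consistent tie-breaking yields a path-independent choice function. Kawase and Sato (2026) obtain a weakly group strategy-proof and Pareto-stable mechanism under gross substitutes, with indifferences on both sides. In both frameworks, the sets that a school may choose are the maximizers of a utility function; for the former, see Bando et al. (2025, Theorem 2). This fails in our model even with one seat, as Example 2 shows.

Priorities that are not weak orders are considered by Dur et al. (2019) and Kitahara and Okumura (2021, 2026). Their priorities do not depend on the assignment, and their main concern is efficiency. The passage to linear orders is then supplied by Szpilrajn (1930). Our Lemma 1 is a counterpart of his theorem for a family of orders.

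Finally, Hatfield and Milgrom (2005) and Hatfield et al. (2021) prove impossibility results by surrounding one institution with single-seat institutions, and we borrow this device. In our setting no choice function is given, and a mechanism may break a tie using anyone's report. The proof must therefore derive consistent tie-breaking from strategy-proofness itself.

\section{Basic Model}

There are finite sets $I$ of students and $S$ of schools. School $s$ has $q_{s}\geq 1$ seats. Student $i$ has a strict preference $P_{i}$ over $S\cup \{\emptyset \}$, with weak part $R_{i}$, where $\emptyset$ stands for being unassigned. A \textbf{matching} $\mu$ gives each student $i$ an element $\mu (i)\in S\cup \{\emptyset \}$ so that the set $\mu (s)$ of students at $s$ has at most $q_{s}$ members.

Each school has its own partition of $I$ into nonempty types. We drop the subscript $s$ when discussing a single school. Let $T=\{1,\ldots ,|T|\}$ be its set of types, $I^{t}$ the set of type $t$ students, and $\tau (i)$ the type of $i$. A \textbf{distribution} is a vector $\xi \in \mathbb{Z}_{+}^{T}$, and $\xi (J)=(|J\cap I^{t}|)_{t\in T}$ is the distribution of $J\subseteq I$. By convention, $\tau (\emptyset )=0$ and $\xi _{0}=0$. The distributions that leave a seat open form the set
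\begin{equation*}
\Xi =\Big\{ \xi \in \mathbb{Z}_{+}^{T}\ \Big|\ \sum\nolimits_{t\in T}\xi _{t}\leq q-1\Big\} .
\end{equation*}

A \textbf{priority rule} is a family $(\succ ^{\xi })_{\xi \in \Xi }$ of partial orders (irreflexive and transitive relations) on $I\cup \{\emptyset \}$. We write $\succ ^{J}$ for $\succ ^{\xi (J)}$, and $i\succsim ^{\xi }j$ when $j\succ ^{\xi }i$ does \textit{not} hold. Two distinct elements are \textbf{tied} if neither is above the other. Student $i$ is \textbf{acceptable} at $\xi$ if $i\succsim ^{\xi }\emptyset$. A \textbf{market} consists of the students and the schools, with their capacities, types and rules.

A partial order $\succ$ is \textbf{linear} if it has no ties, and a \textbf{weak order} if $\succsim$ is transitive. It is an \textbf{interval order} if $i\succ j\succsim j'\succ k$ implies $i\succ k$. Equivalently, it contains no copy of $\mathbf{2+2}$, the order on four elements whose only comparisons are two disjoint pairs. On a finite set, these are the orders obtained by assigning a real interval to each element and placing one element above another when its interval lies wholly to the right (Fishburn, 1970).

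A matching $\mu$ is \textbf{stable} if it has the following three properties.

\begin{description}
\item[Individual rationality] $\mu (i)R_{i}\emptyset$ for all $i$, and $i\succsim _{s}^{\mu (s)\setminus \{i\}}\emptyset$ whenever $i\in \mu (s)$.

\item[Non-wastefulness] If $sP_{i}\mu (i)$, then $|\mu (s)|=q_{s}$ or $\emptyset \succ _{s}^{\mu (s)}i$.

\item[Fairness] There are no $s$, $i$ and $j\in \mu (s)$ with $sP_{i}\mu (i)$ and $i\succ _{s}^{\mu (s)\setminus \{j\}}j$.
\end{description}

We now turn to properties of a rule. Each is required for all $\xi ,\xi '\in \Xi$.

\begin{description}
\item[PD (Preference for Diversity)] Let $i,j\in I\cup \{\emptyset \}$ have different types. If $\xi '_{\tau (i)}\leq \xi _{\tau (i)}$ and $\xi '_{\tau (j)}\geq \xi _{\tau (j)}$, then $i\succ ^{\xi }j$ implies $i\succ ^{\xi '}j$.

\item[WO (Within-Type Ordering)] For students $i,j$ of the same type, $i\succ ^{\xi }j$ implies $i\succ ^{\xi '}j$. We omit the superscript for such pairs.

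\item[TT (Transitivity through a Type)] For students $i,j,j',k$ with $\tau (j)=\tau (j')\notin \{\tau (i),\tau (k)\}$, $i\succ ^{\xi }j\succsim j'\succ ^{\xi }k$ implies $i\succ ^{\xi }k$.
\end{description}

Under \textbf{TT}, breaking a tie between $j$ and $j'$ in favor of $j$ creates no new comparison between two students outside their type.

The last property needs some terminology. A \textbf{position} is a pair $(i,n)$ with $i\in I$ and $0\leq n\leq q-1$. It represents $i$ when $n$ students of her type are already admitted. For $\tau (i)\neq \tau (j)$ and $n+m\leq q-1$, we write $(i,n)\succ (j,m)$ if $i\succ ^{\xi }j$ for some $\xi \in \Xi$ with $\xi _{\tau (i)}=n$ and $\xi _{\tau (j)}=m$. By \textbf{PD}, the choice of $\xi$ is immaterial. A \textbf{priority cycle} is a sequence of comparisons $(i_{p},n_{p})\succ (j_{p},m_{p})$, $p=1,\ldots ,r$, possibly with repetitions, such that
\begin{equation*}
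\tau (j_{p})=\tau (i_{p+1}),\qquad j_{p}\succsim i_{p+1},\qquad m_{p}\leq n_{p+1}
\end{equation*}
for all $p$, with indices modulo $r$. It \textbf{involves} the types $\tau (i_{1}),\ldots ,\tau (i_{r})$.

\begin{description}
\item[CT (Cycles and Ties)] If a priority cycle involves three or more types, then all students $i,j,k$ of the types involved satisfy
\begin{equation}
i\succsim ^{\xi }j\succsim ^{\xi }k\ \text{ and }\ \tau (i)\neq \tau (k)\quad \Longrightarrow \quad i\succsim ^{\xi }k.  \label{nt}
\end{equation}
\end{description}

A rule is \textbf{capacity-free} if it is specified for all $\xi \in \mathbb{Z}_{+}^{T}$. When we say that such a rule satisfies \textbf{PD}, \textbf{WO} or \textbf{TT}, or consists of orders of some kind, we mean that it does so on all of $\mathbb{Z}_{+}^{T}$. Stability and \textbf{CT} still refer only to $\Xi$. The adjusted scoring rules of Kitahara and Okumura (2025), which include reserves, quotas and bonus points, are capacity-free.

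\paragraph*{Example 1}

Let $q=3$, $I^{1}=\{a,a'\}$ and $I^{2}=\{b,b'\}$, with $\emptyset$ always ranked last. The order is $b'\succ b\succ a'\succ a$ if $\xi _{1}>\xi _{2}$, and $a'\succ b'\succ a\succ b$ otherwise. This capacity-free rule has all four properties. Yet
\begin{equation*}
(a,0)\succ (b,0)\succ (a',1)\succ (b',1)\succ (a,0).
\end{equation*}
Hence no assignment of scores to positions respects the rule. In particular, we cannot break ties simply by ranking all positions on one scale.

\bigskip

The next two results identify rules that satisfy \textbf{TT} and \textbf{CT}. Both are proved in Appendix A.

\begin{proposition}
Consider a rule satisfying \textbf{PD} and \textbf{WO}.

(a) \textbf{TT} holds if every $\succ ^{\xi }$ is an interval order, or if no two students of the same type are tied.

(b) \textbf{CT} holds if there are at most two types, or if the rule is capacity-free and satisfies \textbf{TT}.
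\end{proposition}

Kitahara and Okumura (2025) index their weak orders by sets $J$ and rank only $\emptyset$ and the students outside $J$. They impose \textbf{PD}, \textbf{WO} and a third property, \textbf{DC}, recalled in Appendix A. This difference in formulation does not exclude any of their profiles.

\begin{proposition}
For every profile of weak orders satisfying \textbf{PD}, \textbf{WO} and \textbf{DC} of Kitahara and Okumura (2025), there is a rule satisfying \textbf{PD}, \textbf{WO}, \textbf{TT} and \textbf{CT} such that, for each $J$ with $|J|\leq q-1$, the order $\succ ^{J}$ agrees with the given one on $(I\setminus J)\cup \{\emptyset \}$.
\end{proposition}

\section{Mechanisms}

Fix a market. A \textbf{mechanism} $\phi$ selects a matching for each preference profile. It is \textbf{stable} if the selected matching is always stable for that profile. It is \textbf{group strategy-proof} if no nonempty group of students has a joint misreport that makes all its members strictly better off, and \textbf{strategy-proof} if no single student has one.

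We first show why a new way of breaking ties is needed.

\paragraph*{Example 2}

A school has one seat. Students $1,2,3$ are acceptable, $\tau (i)=i$, and the only comparison among them is $3\succ 1$. The procedure of Kitahara and Okumura (2025) examines applicants in the order of their types and rejects the later one in a tie. It chooses $2$ from $\{2,3\}$ but $3$ from $\{1,2,3\}$, so it is not substitutable. Moreover, no utility function has the fair choices as its maximizers: the two ties would force equal utilities for $\{1\}$ and $\{3\}$.

\begin{definition}
A \textbf{linear extension} of a rule $(\succ ^{\xi })$ is a rule $(\gg ^{\xi })_{\xi \in \Xi }$ of linear orders that satisfies \textbf{PD} and \textbf{WO}, such that each $\gg ^{\xi }$ contains $\succ ^{\xi }$ and has the same acceptable students.
\end{definition}

For a rule with our four properties, we construct a linear extension in four steps.

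\textbf{Step 1.} By \textbf{PD}, each student $i$ has a threshold $h(i)\in \{0,\ldots ,q\}$ such that she is acceptable at $\xi \in \Xi$ exactly when $\xi _{\tau (i)}<h(i)$. By transitivity, for students $i$ and $j$,
\begin{equation}
i\succ ^{\xi }j\text{ and }j\text{ is acceptable at }\xi \quad \Longrightarrow \quad i\text{ is acceptable at }\xi .  \label{acc}
\end{equation}
Thus, within a type, $i\succ j$ implies $h(i)\geq h(j)$. Number the students of each type in decreasing order of $h$, following a linear order that contains $\succ$ among those with equal $h$. Then, within a type,
\begin{equation}
i\leq j\quad \Longrightarrow \quad i\succsim j\ \text{ and }\ h(i)\geq h(j).  \label{num}
\end{equation}

\textbf{Step 2.} For students of the same type, let $i\rhd ^{\xi }j$ if $i<j$. For students of different types, let $i\rhd ^{\xi }j$ if $i'\succ ^{\xi }j'$ for some $i'\geq i$ of type $\tau (i)$ and some $j'\leq j$ of type $\tau (j)$.

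\textbf{Step 3.} Form a directed graph on the positions. It has an arc from $(i,n)$ to $(j,m)$ if $(i,n)\succ (j,m)$, or if $\tau (i)=\tau (j)$, $i\leq j$ and $n\leq m$. Give its strongly connected components distinct integer labels so that labels never decrease along an arc. Let $\rho ^{\xi }(i)$ be the label of the component containing $(i,\xi _{\tau (i)})$. For distinct students, let $i>^{\xi }j$ if $i\rhd ^{\xi }j$, or if $\rhd ^{\xi }$ does not compare them and $(\rho ^{\xi }(i),\tau (i))$ is lexicographically smaller than $(\rho ^{\xi }(j),\tau (j))$.

\textbf{Step 4.} Let $\gg ^{\xi }$ place the students acceptable at $\xi$ first, then $\emptyset$, and then the other students. Within each of the two groups of students, it follows $>^{\xi }$.

\begin{lemma}
If a rule satisfies \textbf{PD}, \textbf{WO}, \textbf{TT} and \textbf{CT}, then Steps 1--4 produce a linear extension of it.
\end{lemma}

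Given any linear extension, define a choice function $C$ as follows. For $X\subseteq I$, start with no student admitted. While the admitted set $Y$ has fewer than $q$ members, find the $\gg ^{Y}$-highest element of $(X\setminus Y)\cup \{\emptyset \}$. Stop if it is $\emptyset$, and add it to $Y$ otherwise. The final $Y$ is $C(X)$.

\begin{lemma}
If every school's rule has a linear extension, then the SPDA mechanism with the resulting choice functions is group strategy-proof and is stable for the original rules.
\end{lemma}

Let $\phi ^{\ast }$ be this mechanism for the extensions built in Steps 1--4.

\begin{theorem}
If every school's rule satisfies \textbf{PD}, \textbf{WO}, \textbf{TT} and \textbf{CT}, then $\phi ^{\ast }$ is stable and group strategy-proof. Counting each priority comparison as one operation, it runs in time polynomial in $|I|$, $|S|$ and $\max_{s}q_{s}$.
\end{theorem}

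Appendix B contains the proofs of the two lemmas and the theorem. The idea is as follows. Step 1 breaks ties within types once and for all. Step 2 records the comparisons across types that these decisions force, and \textbf{TT} ensures that they do not conflict. The remaining ties must be broken without looking at the number of students of any third type, since \textbf{PD} would otherwise fail. Step 3 does so with a single graph for all distributions. The labels settle ties between components, and the type index settles ties inside a component. The index can create an intransitivity only in a component with three or more types, and there \textbf{CT} rules it out.

Combining Theorem 1 with Propositions 1 and 2 gives the following.

\begin{corollary}
A stable and group strategy-proof mechanism exists if each school satisfies at least one of the following.

(i) Its priorities are weak orders satisfying \textbf{PD}, \textbf{WO} and \textbf{DC} of Kitahara and Okumura (2025).

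(ii) Its rule is capacity-free, satisfies \textbf{PD} and \textbf{WO}, and consists of interval orders.

(iii) Its rule is capacity-free, satisfies \textbf{PD} and \textbf{WO}, and has no ties within a type.

For a school with at most two types, the rule in (ii) or (iii) need not be capacity-free.
\end{corollary}

\section{Adjusted scoring with marginal comparisons}

This section shows what can happen without \textbf{TT}. We start from an adjusted scoring rule and add a few comparisons among students who are barely acceptable. These comparisons encode the following combinatorial object.

A \textbf{clause system} consists of a finite set $V$ and $M\geq 1$ clauses. Clause $m\in \{0,\ldots ,M-1\}$ is a list $((x_{m}^{0},y_{m}^{0}),(x_{m}^{1},y_{m}^{1}))$ of two ordered pairs, each made of two distinct elements of $V$. A \textbf{solution} is a pair $(L_{0},L_{1})$ of linear orders on $V$ such that, for each $m$, $x_{m}^{n}L_{n}y_{m}^{n}$ holds for at least one $n\in \{0,1\}$.

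Given a clause system, we build a market around a school $s$ with $q=M+1$ seats and three types, named $A$, $B$ and $F$. The students are listed in the following table. For $n=0,1$, the set $A_{n}$ is a copy of $V$, and we regard $x_{m}^{n}$ and $y_{m}^{n}$ as members of $A_{n}$.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Group & Students & Type & Score $\sigma _{i}$ \\ \hline
Juniors & $A_{n}$, for $n=0,1$ & $A$ & $n$ \\
& $B_{m}=\{b_{m}^{0},b_{m}^{1}\}$, for $m=0,\ldots ,M-1$ & $B$ & $m$ \\ \hline
Seniors & one student & $A$ & $2q+1/4$ \\
& $M-1$ students & $B$ & $2q+1/4$ \\
& $M$ students & $F$ & $2q+1/4$ \\ \hline
Helpers & $k_{z}$, for each senior $z$ & $F$ & $-1$ \\ \hline
\end{tabular}
\end{center}

For $\xi \in \mathbb{Z}_{+}^{T}$, the adjusted scores are $f_{i}(\xi )=\sigma _{i}-\xi _{\tau (i)}$ and $f_{\emptyset }(\xi )=-1/2$. Let $i\succ ^{\xi }j$ whenever $f_{i}(\xi )>f_{j}(\xi )$. If $\xi _{A}=n\leq 1$ and $\xi _{B}=m\leq M-1$, the students with adjusted score zero are exactly those in $A_{n}\cup B_{m}$. At these distributions we add the two \textbf{marginal comparisons}
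\begin{equation}
x_{m}^{n}\succ ^{\xi }b_{m}^{n}\qquad \text{and}\qquad b_{m}^{1-n}\succ ^{\xi }y_{m}^{n}.  \label{marg}
\end{equation}
There are no other comparisons.

Each $\succ ^{\xi }$ is a partial order, because (\ref{marg}) adds two disjoint pairs inside one score level. The rule is capacity-free and satisfies \textbf{WO}. It satisfies \textbf{PD} because a change of the kind considered there either strictly raises $f_{i}-f_{j}$ or leaves both relevant counts unchanged. Along a priority cycle, the value $\sigma _{i}-n$ of a position $(i,n)$ never rises, so it is constant. Hence a priority cycle uses only marginal comparisons and involves only $A$ and $B$. Thus \textbf{CT} holds as well.

Every other school has one seat, one type, and a fixed linear order under which everyone is acceptable. For each junior $i$, there is a school $g_{i}$ that ranks $i$ last among the students. For each senior $z$, there are two schools $e_{z}$ and $g_{z}$ that rank juniors above helpers and helpers above seniors.

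\begin{proposition}
If this market has a stable and strategy-proof mechanism, then the clause system has a solution. Conversely, if the clause system has a solution, then the market has a stable and group strategy-proof mechanism.
\end{proposition}

We prove this in Appendix C. Informally, the mechanism must sometimes break a tie inside $A_{n}$ or $B_{m}$ while $s$ still has vacant seats. The helpers' incentives force it to keep that decision when seniors of other types arrive. Once the seniors fill all seats but one, the decisions for $A_{n}$ and $B_{m}$ must jointly respect (\ref{marg}).

\paragraph*{Example 3}

Let $V=\{u,v\}$, and take all four clauses whose two entries belong to $\{(u,v),(v,u)\}$. Any $(L_{0},L_{1})$ violates the clause that lists both orders in reverse. By Proposition 3, the associated market has no stable and strategy-proof mechanism. All its rules satisfy \textbf{PD}, \textbf{WO} and \textbf{CT}, so \textbf{TT} cannot be removed from Theorem 1. Note that here (\ref{marg}) makes each $A_{n}\cup B_{m}$ a copy of $\mathbf{2+2}$.

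\bigskip

The \textbf{ordinal sum} of two partial orders on disjoint sets keeps both orders and places every element of the first above every element of the second. Interval orders include the weak orders and are closed under restriction to subsets and under ordinal sums. They are the largest such class on which existence is guaranteed.

\begin{theorem}
Let $\mathcal{O}$ be a class of finite partial orders that contains the weak orders and is closed under isomorphism, restriction to subsets and ordinal sums. Consider the markets whose rules are capacity-free, satisfy \textbf{PD} and \textbf{WO}, and consist of orders in $\mathcal{O}$. The following are equivalent.

(i) Every member of $\mathcal{O}$ is an interval order.

(ii) Every such market has a stable and group strategy-proof mechanism.

(iii) Every such market has a stable and strategy-proof mechanism.
\end{theorem}

Theorem 2 concerns classes of orders. A particular market with non-interval orders may still have a stable and strategy-proof mechanism, for instance when its orders do not depend on $\xi$. The next result shows that recognizing these markets is hard. A market is given by listing $\succ _{s}^{\xi }$ for every school $s$ and every $\xi \in \Xi _{s}$.

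\begin{theorem}
It is NP-hard to decide whether a market has a stable and strategy-proof mechanism. This holds even if all rules satisfy \textbf{PD}, \textbf{WO} and \textbf{CT}, one school has three types, and every other school has one seat and a linear order. The same is true with group strategy-proofness in place of strategy-proofness.
\end{theorem}

Both theorems are derived from Proposition 3 at the end of Appendix C.

\section{Concluding Remarks}

Transitive ties are not needed for stable and strategy-proof controlled school choice. If its rule is capacity-free and satisfies \textbf{PD} and \textbf{WO}, a school may use any interval orders. It may also use any partial orders, provided that it ranks each type linearly. The obstacle is the interaction, excluded by \textbf{TT}, between ties within a type and comparisons across types.

Two limitations remain. First, we do not know whether \textbf{CT} can be removed from Theorem 1. This matters only for rules that have three or more types, have intransitive ties, and cannot be extended beyond the capacity while keeping \textbf{PD}, \textbf{WO} and \textbf{TT}. Second, $\phi ^{\ast }$ need not select a student-optimal stable matching. No strategy-proof mechanism can guarantee this even for fixed weak orders (Erdil and Ergin, 2008).

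\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. ``School choice: A mechanism design approach,'' American Economic Review 93(3), 729--747.

\item Bando, K., Imamura, K., Kawase, Y. 2025. ``Properties of path-independent choice correspondences and their applications to efficient and stable matchings,'' arXiv:2502.09265.

\item Dur, U., Gitmez, A.A., Y{\i}lmaz, \"{O}. 2019. ``School choice under partial fairness,'' Theoretical Economics 14, 1309--1346.

\item Echenique, F., Yenmez, M.B. 2015. ``How to control controlled school choice,'' American Economic Review 105, 2679--2694.

\item Ehlers, L., Hafalir, I.E., Yenmez, M.B., Yildirim, M.A. 2014. ``School choice with controlled choice constraints: Hard bounds versus soft bounds,'' Journal of Economic Theory 153, 648--683.

\item Erdil, A., Ergin, H. 2008. ``What's the matter with tie-breaking? Improving efficiency in school choice,'' American Economic Review 98(3), 669--689.

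\item Erdil, A., Kumano, T. 2019. ``Efficiency and stability under substitutable priorities with ties,'' Journal of Economic Theory 184, 104950.

\item Fishburn, P.C. 1970. ``Intransitive indifference with unequal indifference intervals,'' Journal of Mathematical Psychology 7(1), 144--149.

\item Gale, D., Shapley, L.S. 1962. ``College admissions and the stability of marriage,'' American Mathematical Monthly 69(1), 9--15.

\item Hafalir, I.E., Yenmez, M.B., Yildirim, M.A. 2013. ``Effective affirmative action in school choice,'' Theoretical Economics 8(2), 325--363.

\item Hatfield, J.W., Kojima, F. 2009. ``Group incentive compatibility for matching with contracts,'' Games and Economic Behavior 67(2), 745--749.

\item Hatfield, J.W., Kominers, S.D., Westkamp, A. 2021. ``Stability, strategy-proofness, and cumulative offer mechanisms,'' Review of Economic Studies 88(3), 1457--1502.

\item Hatfield, J.W., Milgrom, P.R. 2005. ``Matching with contracts,'' American Economic Review 95(4), 913--935.

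\item Kawase, Y., Sato, R. 2026. ``A weakly group strategy-proof and Pareto-stable matching mechanism with two-sided indifferences under gross substitutes,'' arXiv:2610.30807.

\item Kitahara, M., Okumura, Y. 2021. ``Improving efficiency in school choice under partial priorities,'' International Journal of Game Theory 50(4), 971--987.

\item Kitahara, M., Okumura, Y. 2023. ``Stable mechanisms in controlled school choice,'' SSRN 4374711.

\item Kitahara, M., Okumura, Y. 2025. ``A stable and strategy-proof controlled school choice mechanism with integrated and flexible rules,'' arXiv preprint, March 2025. Published in International Journal of Game Theory 55, 25. We refer to the preprint.

\item Kitahara, M., Okumura, Y. 2026. ``Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders,'' arXiv:2609.12543.

\item Opatrny, J. 1979. ``Total ordering problem,'' SIAM Journal on Computing 8(1), 111--114.

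\item Szpilrajn, E. 1930. ``Sur l'extension de l'ordre partiel,'' Fundamenta Mathematicae 16, 386--389.
\end{description}

\newpage

\section*{Appendix A}

\subsection*{Proof of Proposition 1.}

(a) For interval orders, \textbf{TT} is a special case of the definition. If there are no ties within a type, then $j\succsim j'$ means $j=j'$ or $j\succ j'$, and \textbf{TT} follows from transitivity.

(b) With at most two types, \textbf{CT} is vacuous. Now let the rule be capacity-free and satisfy \textbf{TT}. Extend the definitions of positions, comparisons and priority cycles to all nonnegative counts. We show that even then no priority cycle involves three or more types.

Consider consecutive comparisons $(i,n)\succ (j,m)$ and $(j',m')\succ (k,l)$ in a cycle. Then $j\succsim j'$ and $m\leq m'$, so \textbf{PD} gives $(j',m)\succ (k,l)$. We make two observations.

First, suppose that $\tau (i)\neq \tau (k)$. Apply \textbf{TT} at a distribution with counts $n,m,l$ for the types of $i,j,k$. This gives $(i,n)\succ (k,l)$, which can replace the two comparisons in the cycle.

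Second, the two comparisons cannot form a whole cycle. If they did, then $\tau (k)=\tau (i)$, $k\succsim i$ and $l\leq n$. By \textbf{PD}, $(j',m)\succ (k,n)$. Then \textbf{TT} gives $i\succ k$, a contradiction.

Suppose that some cycle involves three or more types, and take a shortest one, of length $r\geq 3$. In the cyclic word $\tau (i_{1})\cdots \tau (i_{r})$, adjacent letters differ. By the first observation, deleting a letter whose two neighbors differ gives the word of another cycle. Some three consecutive letters $a,b,c$ are distinct, since otherwise the word would alternate between two letters. If $r=3$, deleting $b$ contradicts the second observation. If $r\geq 4$, minimality implies that deleting this $b$ leaves only the letters $a$ and $c$. The word is therefore $b\,c\,a\,c\,a\cdots c\,a$, with $r\geq 5$. Deleting the first $c$ now gives a shorter cycle involving three types, a contradiction. \textbf{Q.E.D.}

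\subsection*{Proof of Proposition 2.}

For $|J|\leq q-1$, denote the given weak order on $(I\setminus J)\cup \{\emptyset \}$ by $\sqsupseteq ^{J}$ and its strict part by $\sqsupset ^{J}$. We use the following consequences of \textbf{PD}, \textbf{WO} and \textbf{DC} of Kitahara and Okumura (2025), respectively.

\begin{description}
\item[(K1)] Let $i,j\in I\cup \{\emptyset \}$ lie outside $J\cup J'$. If $J'$ has weakly fewer students of type $\tau (i)$ and weakly more of type $\tau (j)$ than $J$, then $i\sqsupset ^{J}j$ implies $i\sqsupset ^{J'}j$.

\item[(K2)] The ranking $\sqsupseteq$ of two students of the same type does not depend on $J$.

\item[(K3)] Let $i\sqsupseteq j$ be distinct students of the same type, and let $k\in I\cup \{\emptyset \}$ have another type. Let $i,j,k\notin J$ and $|J|\leq q-2$. Then $j\sqsupset ^{J\cup \{i\}}k$ implies $i\sqsupset ^{J\cup \{j\}}k$, and $j\sqsupseteq ^{J\cup \{i\}}k$ implies $i\sqsupseteq ^{J\cup \{j\}}k$.
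\end{description}

For $\xi \in \Xi$, put $\bar{\xi}_{t}=\min \{\xi _{t},|I^{t}|-1\}$ for $t\in T$. Within a type, let $\succ ^{\xi }$ be the strict ranking in (K2). For $i,k\in I\cup \{\emptyset \}$ of different types, choose a set $J$ with distribution $\bar{\xi}$ that contains neither, and let $i\succ ^{\xi }k$ if $i\sqsupset ^{J}k$. Such a set exists, and by (K1) its choice does not matter. These relations are asymmetric. By (K1) and (K2), they satisfy \textbf{PD} and \textbf{WO} and agree with the given orders as required.

We show that (\ref{nt}) holds for all $i,j,k\in I\cup \{\emptyset \}$. We may assume that they are distinct. Suppose first that their types are distinct, or that the repeated type $t$ has $\bar{\xi}_{t}=0$. Then one set $J$ with distribution $\bar{\xi}$ avoids all three, and the transitivity of $\sqsupseteq ^{J}$ applies. Otherwise, choose $J$ avoiding $i,j,k$ whose distribution is $\bar{\xi}$ with one student of the repeated type removed. If $\tau (i)=\tau (j)$, then $j\sqsupseteq ^{J\cup \{i\}}k$, and (K3) gives $i\succsim ^{\xi }k$. If $\tau (j)=\tau (k)$ and $k\succ ^{\xi }i$, then $k\sqsupset ^{J\cup \{j\}}i$. By (K3), $j\sqsupset ^{J\cup \{k\}}i$, contrary to $i\succsim ^{\xi }j$. This proves (\ref{nt}), and hence \textbf{CT}.

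Next, we show that $\succ ^{\xi }$ is transitive. Suppose that $i\succ ^{\xi }j\succ ^{\xi }k$ but $k\succsim ^{\xi }i$. If $\tau (k)\neq \tau (j)$, then (\ref{nt}) applied to $k\succsim ^{\xi }i\succsim ^{\xi }j$ contradicts $j\succ ^{\xi }k$. If $\tau (j)\neq \tau (i)$, then (\ref{nt}) applied to $j\succsim ^{\xi }k\succsim ^{\xi }i$ contradicts $i\succ ^{\xi }j$. If all three types coincide, we contradict the transitivity of the ranking in (K2).

Finally, let $i\succ ^{\xi }j\succsim j'\succ ^{\xi }k$ be as in \textbf{TT}. If $j'\succsim ^{\xi }i$, then (\ref{nt}) gives $j\succsim ^{\xi }i$, which is false. Thus $i\succ ^{\xi }j'$, and $i\succ ^{\xi }k$ by transitivity. \textbf{Q.E.D.}

\section*{Appendix B}

\subsection*{Proof of Lemma 1.}

\begin{claim}
Each $\rhd ^{\xi }$ is a partial order on $I$ containing the restriction of $\succ ^{\xi }$ to $I$. The family $(\rhd ^{\xi })$ satisfies \textbf{PD} on $I$.
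\end{claim}

\textbf{Proof of Claim 1.} Irreflexivity and \textbf{PD} follow from the definition. Containment follows from the definition across types and from (\ref{num}) within a type.

Suppose that $i\rhd ^{\xi }j\rhd ^{\xi }k$. If $j$ has the type of $i$ or of $k$, then $i\rhd ^{\xi }k$ follows directly from the definition. Otherwise, there are students with
\begin{equation*}
i\leq i'\succ ^{\xi }j'\leq j\leq j''\succ ^{\xi }k'\leq k,
\end{equation*}
where each inequality is between students of one type. By (\ref{num}), $j'\succsim j''$, so \textbf{TT} gives $i'\succ ^{\xi }k'$. If $\tau (i)\neq \tau (k)$, this means $i\rhd ^{\xi }k$. If $\tau (i)=\tau (k)$, then (\ref{num}) gives $i'<k'$. Hence $i<k$, and again $i\rhd ^{\xi }k$. \textbf{Q.E.D.}

\begin{claim}
Each $>^{\xi }$ is a linear order on $I$.
\end{claim}

\textbf{Proof of Claim 2.} Students not compared by $\rhd ^{\xi }$ have different types. Together with Claim 1, this shows that $>^{\xi }$ ranks each pair of distinct students in exactly one direction. It remains to exclude a cycle of three students.

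If $i\rhd ^{\xi }j$, the graph has a path from $(i,\xi _{\tau (i)})$ to $(j,\xi _{\tau (j)})$. Hence $i>^{\xi }j$ always implies $\rho ^{\xi }(i)\leq \rho ^{\xi }(j)$. The three students of a cycle therefore have the same label. Any pair of them not compared by $\rhd ^{\xi }$ is ranked by the type index. They cannot all have the same type, since each type is ranked by its numbering.

Suppose that exactly two have the same type. Write the cycle as $i>^{\xi }j>^{\xi }k>^{\xi }i$ with $\tau (i)=\tau (j)$, so that $i\rhd ^{\xi }j$. By Claim 1, $j\rhd ^{\xi }k$ would imply $i\rhd ^{\xi }k$, and $k\rhd ^{\xi }i$ would imply $k\rhd ^{\xi }j$. Both are impossible. Hence $\tau (j)<\tau (k)<\tau (i)$, a contradiction.

Suppose that the three types are distinct. The three positions lie in one component, so a closed walk passes through all of them. Consecutive within-type arcs of this walk can be merged into one. By (\ref{num}), the comparisons on the walk then form a priority cycle involving all three types. By \textbf{CT}, (\ref{nt}) holds for all students of these types.

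It follows that $\rhd ^{\xi }$ and $\succ ^{\xi }$ agree on the three students. Indeed, $a\rhd ^{\xi }b$ gives $a\succsim a'\succ ^{\xi }b'\succsim b$, with $\tau (a')=\tau (a)$ and $\tau (b')=\tau (b)$. If $b\succsim ^{\xi }a$, two applications of (\ref{nt}) give $b'\succsim ^{\xi }a$ and then $b'\succsim ^{\xi }a'$, a contradiction.

Thus the cycle of $>^{\xi }$ is also a cycle of $\succsim ^{\xi }$. By (\ref{nt}), the three students are pairwise tied. All three pairs are then ranked by the type index, which has no cycle. \textbf{Q.E.D.}

\begin{claim}
The family $(>^{\xi })$ satisfies \textbf{PD} on $I$.
\end{claim}

\textbf{Proof of Claim 3.} Let $i>^{\xi }j$ with $\tau (i)\neq \tau (j)$, $\xi '_{\tau (i)}\leq \xi _{\tau (i)}$ and $\xi '_{\tau (j)}\geq \xi _{\tau (j)}$. If $i\rhd ^{\xi }j$, Claim 1 gives $i\rhd ^{\xi '}j$. Otherwise, the pair is ranked lexicographically at $\xi$. We cannot have $j\rhd ^{\xi '}i$, because Claim 1 would then give $j\rhd ^{\xi }i$. The within-type arcs give $\rho ^{\xi '}(i)\leq \rho ^{\xi }(i)$ and $\rho ^{\xi '}(j)\geq \rho ^{\xi }(j)$. The lexicographic inequality therefore persists, and $i>^{\xi '}j$. \textbf{Q.E.D.}

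\bigskip

We now check Step 4. By Claim 2, $\gg ^{\xi }$ is linear, and it has the same acceptable students as $\succ ^{\xi }$ by construction. It contains $\succ ^{\xi }$ by Claim 1 and (\ref{acc}).

If $i<j$ have the same type, then $i>^{\xi }j$, and by (\ref{num}) $i$ is acceptable whenever $j$ is. Hence $i\gg ^{\xi }j$ for every $\xi$, which gives \textbf{WO}.

For \textbf{PD}, comparisons with $\emptyset$ are determined by the thresholds $h$ and so have the required property. Let $i\gg ^{\xi }j$ be students of different types, and let $\xi '$ be as in Claim 3. In passing from $\xi$ to $\xi '$, $i$ cannot lose acceptability and $j$ cannot gain it. If only $i$ is acceptable at $\xi$, the same is true at $\xi '$. Otherwise, both or neither are acceptable at $\xi$, and $i>^{\xi }j$. Then $i>^{\xi '}j$ by Claim 3, and $j$ cannot be the only one of the two acceptable at $\xi '$. In either case, $i\gg ^{\xi '}j$. \textbf{Q.E.D.}

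\subsection*{Proof of Lemma 2.}

In the SPDA algorithm (Gale and Shapley, 1962), a student who is not currently held applies to her best school among those that she prefers to $\emptyset$ and that have not rejected her. The school applies its choice function to the students it holds together with the applicant, and rejects those not chosen. The algorithm ends when no application is possible. We use the following known result.

\begin{remark}
(Hatfield and Kojima, 2009) Suppose that, for each school and all $X\subseteq X'\subseteq I$, the choice function satisfies $C(X')\cap X\subseteq C(X)$ (substitutability) and $|C(X)|\leq |C(X')|$ (size monotonicity). Then the SPDA mechanism is group strategy-proof.
\end{remark}

The next two claims play the role of Lemma 5 of Kitahara and Okumura (2025). Linearity allows a short direct proof. Fix a school, and call $Y\subseteq X$ \textbf{admissible in} $X$ if $|Y|\leq q$ and

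\begin{description}
\item[(A1)] $j\gg ^{Y\setminus \{j\}}i$ for all $j\in Y$ and all $i\in (X\setminus Y)\cup \{\emptyset \}$;

\item[(A2)] if $|Y|<q$, then $\emptyset \gg ^{Y}i$ for all $i\in X\setminus Y$.
\end{description}

\begin{claim}
$C(X)$ is admissible in $X$.
\end{claim}

\textbf{Proof of Claim 4.} Let $Y=C(X)$. The stopping rule gives (A2). Take $j$ and $i$ as in (A1). If they have the same type, then (A1) follows from \textbf{WO}, because $j$ was selected while $i$ was available. Otherwise, let $j^{\ast }$ be the last selected student of type $\tau (j)$, and let $Y^{\ast }$ be the set selected before her. Then $j^{\ast }\gg ^{Y^{\ast }}i$. By \textbf{WO}, either $j=j^{\ast }$ or $j\gg ^{Y^{\ast }}j^{\ast }$. Thus $j\gg ^{Y^{\ast }}i$. The set $Y\setminus \{j\}$ has as many students of type $\tau (j)$ as $Y^{\ast }$, and at least as many of type $\tau (i)$. Hence \textbf{PD} gives (A1). \textbf{Q.E.D.}

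\begin{claim}
Let $X\subseteq X'$. If $Y$ is admissible in $X$ and $Y'$ is admissible in $X'$, then $Y'\cap X\subseteq Y$ and $|Y|\leq |Y'|$.
\end{claim}

\textbf{Proof of Claim 5.} Suppose that $i\in (Y'\cap X)\setminus Y$, and let $t=\tau (i)$. By (A1) for $Y$ and \textbf{WO}, every type $t$ member of $Y$ is above $i$. By (A1) for $Y'$, all of them belong to $Y'$. Hence $\xi _{t}(Y)\leq \xi _{t}(Y'\setminus \{i\})$.

If $|Y|<q$, then $i\gg ^{Y'\setminus \{i\}}\emptyset$ and \textbf{PD} give $i\gg ^{Y}\emptyset$, contrary to (A2). Thus $|Y|=q\geq |Y'|$, and some type $t'\neq t$ has $\xi _{t'}(Y)>\xi _{t'}(Y')$. Take $j\in Y\setminus Y'$ of that type. By (A1), $i\gg ^{Y'\setminus \{i\}}j$. Then \textbf{PD} gives $i\gg ^{Y\setminus \{j\}}j$, contrary to (A1) for $Y$.

Next, suppose that $|Y|>|Y'|$. Again there is $j\in Y\setminus Y'$ whose type is more numerous in $Y$ than in $Y'$. Since $|Y'|<q$, (A2) gives $\emptyset \gg ^{Y'}j$. By \textbf{PD}, $\emptyset \gg ^{Y\setminus \{j\}}j$, contrary to (A1). \textbf{Q.E.D.}

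\bigskip

By Claims 4 and 5, $C$ is substitutable and size monotonic. Remark 1 gives group strategy-proofness.

Taking $X=X'$ in Claim 5 shows that admissible sets are unique. For any student $a$, substitutability gives $C(X\cup \{a\})\subseteq C(X)\cup \{a\}$. Thus $C(X\cup \{a\})$ is admissible in $C(X)\cup \{a\}$, and so equals $C(C(X)\cup \{a\})$. By induction, each school always holds its choice from the set of all students who have applied to it.

At the end of the algorithm, each student has applied to every school that she prefers to her assignment. Hence (A1) and (A2) show that the outcome is stable for the linear extensions. These contain the original orders and have the same acceptable students, so the outcome is also stable for the original rules. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 1.}

Stability and group strategy-proofness follow from Lemmas 1 and 2. For each school, the thresholds, the numbering, and the labeled components of a graph with $|I|q$ vertices can be computed in polynomial time. Each comparison under $\gg ^{\xi }$ then takes $O(|I|^{2})$ comparisons under $\succ ^{\xi }$, and is evaluated only when needed. A choice $C(X)$ uses $O(|I|^{2})$ comparisons under the linear extension, and the SPDA has at most $|I||S|$ applications. \textbf{Q.E.D.}

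\section*{Appendix C}

\subsection*{Proof of Proposition 3.}

\textbf{Necessity.} Let $\phi$ be stable and strategy-proof. We write a preference as the list of schools preferred to $\emptyset$; the other schools follow in a fixed order. For a set $Z$ of seniors and a set $W$ of juniors, define the profile $P(Z,W)$ as follows.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Junior $i$ & $(s,g_{i})$ if $i\in W$, and $(g_{i})$ otherwise \\ \hline
Senior $z$ & $(e_{z},s)$ \\ \hline
Helper $k_{z}$ & $(e_{z},g_{z})$ if $z\in Z$, and $(g_{z})$ otherwise \\ \hline
\end{tabular}
\end{center}

Call a senior $z$ \textbf{displaced} if she is not assigned to $e_{z}$. At any stable matching for $P(Z,W)$, the displaced seniors are exactly those in $Z$. Indeed, if $z\in Z$, then $k_{z}$ ranks $e_{z}$ first and is above $z$ there. If $z\notin Z$, nobody else lists $e_{z}$.

Call $(Z,W)$ a \textbf{contest} if $W$ is nonempty, $|Z|\leq q-1$, every member of $W$ has adjusted score zero at $\xi (Z)$, and either $|Z|=q-1$ or all members of $W$ have the same type.

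\begin{claim}
Suppose that each senior $z$ reports $(e_{z},s)$, the juniors in $W$ rank $s$ first, and nobody else lists $s$. Let $\mu$ be stable, with set of displaced seniors $Z$. If $(Z,W)$ is a contest, then $\mu (s)$ consists of $Z$ and exactly one member of $W$.
\end{claim}

\textbf{Proof of Claim 6.} Individual rationality gives $\mu (s)\subseteq Z\cup W$. At every $\xi \in \Xi$, each senior is acceptable and above each junior. Suppose that some $z\in Z$ is not at $s$. Then she is unassigned, so $s$ is full by non-wastefulness. Since $|Z|<q$, $s$ holds a junior, contrary to fairness. Thus $Z\subseteq \mu (s)$.

The members of $W$ are acceptable at $\xi (Z)$, so non-wastefulness requires at least one of them at $s$. If $|Z|=q-1$, there is no room for two. If $W$ has a single type and two or more of its members are admitted, each has adjusted score at most $-1$ given the other admitted students. This violates individual rationality. \textbf{Q.E.D.}

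\bigskip

For a contest $(Z,W)$, let $w(Z,W)$ be the junior whom $\phi$ assigns to $s$ at $P(Z,W)$. We repeatedly use the following consequence of strategy-proofness.

\begin{description}
\item[$(\ast )$] If a student switches between two reports that both rank $s$ first, then whether she is assigned to $s$ does not change.
\end{description}

\begin{claim}
If $(Z,W)$ is a contest, $x=w(Z,W)$ and $y\in W\setminus \{x\}$, then $w(Z,W\setminus \{y\})=x$.
\end{claim}

\textbf{Proof of Claim 7.} Suppose otherwise. Obtain $P'$ from $P(Z,W)$, and $P''$ from $P(Z,W\setminus \{y\})$, by changing the report of $x$ to $(s,g_{y})$. The displaced seniors are still those in $Z$.

At $P'$, $x$ receives $s$ by $(\ast )$, so $y$ does not by Claim 6. Only $x$ and $y$ list $g_{y}$, and hence $y$ receives $g_{y}$. At $P''$, $x$ does not receive $s$, again by $(\ast )$. Since $x$ is above $y$ at $g_{y}$, fairness implies that $y$ does not receive $g_{y}$.

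The two profiles differ only in the report of $y$. Thus $y$, with true preference $(g_{y})$, gains by reporting $(s,g_{y})$, a contradiction. \textbf{Q.E.D.}

\begin{claim}
Let $|W|=2$ and let $z\notin Z$ be a senior. If $(Z,W)$ and $(Z\cup \{z\},W)$ are contests, then $w(Z,W)=w(Z\cup \{z\},W)$.
\end{claim}

\textbf{Proof of Claim 8.} Suppose that $W=\{x,y\}$, $w(Z\cup \{z\},W)=x$ and $w(Z,W)=y$. Starting from each of $P(Z\cup \{z\},W)$ and $P(Z,W)$, first change the report of $x$ to $(s,g_{z})$, and then that of $y$ to $(s,e_{z})$. Call the resulting profiles $P'$ and $P''$, respectively.

At every profile along the way, the set of displaced seniors is $Z$ or $Z\cup \{z\}$. By Claim 6, exactly one of $x$ and $y$ receives $s$. By $(\ast )$, neither change of report alters which one does.

At $P'$, therefore, $x$ receives $s$ and $y$ does not. Since $y$ is above $k_{z}$ at $e_{z}$, the helper does not receive $e_{z}$. Only $x$ and $k_{z}$ list $g_{z}$, so $k_{z}$ receives $g_{z}$. At $P''$, $x$ does not receive $s$. Since $x$ is above $k_{z}$ at $g_{z}$, the helper does not receive $g_{z}$.

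The two profiles differ only in the report of $k_{z}$. Thus $k_{z}$, with true preference $(g_{z})$, gains by reporting $(e_{z},g_{z})$, a contradiction. \textbf{Q.E.D.}

\bigskip

For $n=0,1$, fix a set $Z_{n}^{A}$ of $n$ seniors of type $A$. For $m=0,\ldots ,M-1$, fix a set $Z_{m}^{B}$ of $m$ seniors of type $B$. For distinct $x,y\in A_{n}$, let $xL_{n}y$ if $w(Z_{n}^{A},\{x,y\})=x$. By Claim 7, the winner among any three members of $A_{n}$ beats each of the other two. Thus $L_{n}$ has no cycle of length three and is a linear order.

We show that $(L_{0},L_{1})$ is a solution. Fix $m$, and define $n$ by $w(Z_{m}^{B},B_{m})=b_{m}^{n}$. Write $x=x_{m}^{n}$, $y=y_{m}^{n}$, $b=b_{m}^{n}$ and $b'=b_{m}^{1-n}$. Suppose that $yL_{n}x$.

Let $Z$ consist of $Z_{n}^{A}$, $Z_{m}^{B}$ and $M-n-m$ seniors of type $F$, so that $|Z|=q-1$. We can reach $Z$ from $Z_{n}^{A}$ by adding seniors not of type $A$, one at a time, and each intermediate set forms a contest with $\{x,y\}$. The same holds for $Z_{m}^{B}$ and $\{b,b'\}$, with seniors not of type $B$. By Claim 8,
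\begin{equation*}
w(Z,\{x,y\})=y\qquad \text{and}\qquad w(Z,\{b,b'\})=b.
\end{equation*}
Now consider the contest $(Z,\{x,y,b,b'\})$. By Claim 7, its winner is neither $x$ nor $b'$. By (\ref{marg}), $x\succ ^{Z}b$ and $b'\succ ^{Z}y$, so fairness excludes $b$ and $y$. This contradiction proves $x_{m}^{n}L_{n}y_{m}^{n}$.

\bigskip

\textbf{Sufficiency.} Let $(L_{0},L_{1})$ be a solution. For each $m$, choose $n(m)$ with $x_{m}^{n(m)}L_{n(m)}y_{m}^{n(m)}$. Rank $A_{n}$ by $L_{n}$, and rank $B_{m}$ with $b_{m}^{n(m)}$ first. Fix any ranking of the seniors of each type and of the helpers.

For each $(n,m)$, the rankings of $A_{n}$ and $B_{m}$ together with (\ref{marg}) have no cycle. Indeed, a cycle would use both marginal comparisons. It would then require $b_{m}^{n}$ to be above $b_{m}^{1-n}$, so that $n=n(m)$, and also $y_{m}^{n}L_{n}x_{m}^{n}$. This contradicts the choice of $n(m)$. Hence these relations extend to a linear order $Q_{nm}$ on $A_{n}\cup B_{m}$.

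Define $\gg ^{\xi }$ by adjusted scores, breaking ties as follows. At score zero, use $Q_{nm}$ if $\xi _{A}=n\leq 1$ and $\xi _{B}=m\leq M-1$. In all other cases, use the type order $A,B,F$ and then the rankings just fixed. No student has the adjusted score of $\emptyset$. Thus $\gg ^{\xi }$ is linear, contains $\succ ^{\xi }$, and has the same acceptable students.

The ranking within a type is independent of $\xi$, so \textbf{WO} holds. A change of the kind considered in \textbf{PD} either strictly raises $f_{i}-f_{j}$ or leaves the counts of both types unchanged. In the latter case a tie is broken in the same way, because $Q_{nm}$ concerns only types $A$ and $B$ and is determined by their counts. Hence \textbf{PD} holds, and the rule of $s$ has a linear extension. The other rules are their own linear extensions, so Lemma 2 completes the proof. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 2.}

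Corollary 1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. By closure under restriction and isomorphism, $\mathcal{O}$ contains $\mathbf{2+2}$. In Example 3, the order of $s$ at each $\xi \in \mathbb{Z}_{+}^{T}$ is the ordinal sum of its score levels. Each level either has no comparisons or is a copy of $\mathbf{2+2}$. The orders of the other schools are linear. Hence all orders in that market belong to $\mathcal{O}$, and (iii) fails. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 3.}

The following betweenness problem is NP-complete (Opatrny, 1979). Given a finite set $V$ and a list of triples $(x,y,z)$ of distinct elements, decide whether some linear order on $V$ places $y$ between $x$ and $z$ for every listed triple.

Given an instance with at least one triple, we form a clause system. For each ordered pair $(u,v)$ of distinct elements, include the clause $((u,v),(v,u))$. It says that $vL_{0}u$ implies $vL_{1}u$, so these clauses together hold exactly when $L_{0}=L_{1}$. For each listed triple $(x,y,z)$, include the clauses
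\begin{equation*}
((y,x),(y,z))\qquad \text{and}\qquad ((x,y),(z,y)).
\end{equation*}
When $L_{0}=L_{1}$, they say that $y$ is neither the lowest nor the highest of the three. Thus the clause system has a solution exactly when the betweenness instance does.

The associated market has $O(|V|+M)$ students and schools. School $s$ has $O(M^{3})$ distributions in $\Xi$, and every other school has one. The market can therefore be listed in polynomial time. By Proposition 3, it has a stable and strategy-proof mechanism if and only if the instance has a solution, and likewise for group strategy-proofness. \textbf{Q.E.D.}

\end{document}
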